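\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Di}{\mathcal{D}^{\backslash i}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bh}{\beta_{\mathrm{hyp}}}
\newcommand{\bp}{\beta_{\mathrm{pt}}}
\DeclareMathOperator{\sign}{sign}

\title{The optimal stability of decision trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decision trees have a reputation for instability. We determine how much of it is unavoidable. Consider all algorithms that learn a tree on $p$ binary tests from $m$ examples and, for every distribution, come within expected error $\alpha$ of the best tree of the permitted shape. For trees of depth $h$, we give an algorithm with hypothesis stability $O(h^{3/2}\log p/(\alpha m))$. This is polynomial in the depth, whereas the known general methods of stabilization give bounds exponential in the depth. We prove that for small $\alpha$ no tree learner does better, so the exponent $3/2$ is exact. For trees with $v$ leaves and unrestricted depth, the optimal hypothesis stability is $\Theta(v\log p/(\alpha m))$. It follows that bagging is more stable than every equally accurate learner of a single such tree, by a factor of order at least $\sqrt{v\log p}$. The optimal pointwise hypothesis stability is $\Theta(v\log p/(\alpha m))$ in both cases, with $v=2^h$ in the first. Hypothesis stability is therefore governed by the depth, and pointwise hypothesis stability by the number of leaves.
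\end{abstract}

\section{Introduction}

A decision tree is often preferred to other models because a person can read it. Much of this advantage is lost if a small change in the data produces a tree that makes different decisions. Turney~\cite{turney} reported that engineers distrust trees for this reason, and the same instability led Breiman to bagging~\cite{breiman}, which gives up the single tree. This raises a basic question: is the instability caused by the way trees are trained, or must every accurate tree learner have it?

The classical measure is hypothesis stability: the probability that deleting one training example changes the prediction at a new point~\cite{dw,be}. Pointwise hypothesis stability measures the change at the deleted point. Arsov, Pavlovski and Kocarev~\cite{apk} asked how these quantities depend on the depth $h$ and the number of leaves $v$, and proposed the bound $1/v$. Their argument confines the effect of a deletion to one leaf. It thus treats the splits as fixed, although a deletion can change even the split at the root.

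Later work has addressed the choice of splits. Hara and Yoshida~\cite{hy} randomize greedy splits and bound the average change in the structure of the tree. Bertsimas and Digalakis~\cite{bd} select stable trees empirically. Neither method is guaranteed to compete with the best tree. Such a guarantee is available from general methods for stable learning~\cite{dwf,daf}. With $p$ tests, $m$ examples and excess error $\alpha$, these give stability of order $v\log p/(\alpha m)$. The analysis of bagging by Soloff, Barber and Willett~\cite{sbw} gives $\sqrt{v\log p}/(\alpha m)$ for an ensemble. For trees of depth $h$, both bounds are exponential in $h$. Minimax trade-offs between stability and accuracy have been obtained for mean estimation and nonparametric regression by Chakraborty, Luo and Barber~\cite{clb}. To our knowledge, none was known for trees.

Our contributions are the following.
\begin{itemize}
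\item[(1)] We give an accurate learner for trees of depth $h$ with hypothesis stability $O(h^{3/2}\log p/(\alpha m))$. The guarantee has a form that holds for every training set: deleting any one example changes the predictions at $O(h^{3/2}\log p/\alpha)$ of the other examples in expectation.
\item[(2)] We prove lower bounds for all accurate tree learners. They show that (1) is optimal up to a constant factor for small $\alpha$, and that the optimal rate for trees with $v$ leaves is $v\log p/(\alpha m)$. The second result gives a rigorous form of Breiman's thesis: no way of training one such tree is as stable as bagging.
\item[(3)] We determine the optimal pointwise hypothesis stability, which can be exponentially larger than the optimal hypothesis stability.
\end{itemize}

The proofs build on several known ideas. Our algorithm is an entropy-regularized version of the dynamic program for optimal trees~\cite{nf}. Such recursions are used in games and reinforcement learning~\cite{hoda,neu}, and recursive uses of the exponential mechanism, with a temperature that depends on the subproblem, appear in~\cite{ky,hy}. Our addition is a martingale argument that controls the changes at all levels of a globally near-optimal tree. The lower bounds use the fingerprinting method~\cite{dssuv}, the reduction from covering problems to tree learning~\cite{hjlt}, and the clustering of approximate codewords of expander codes~\cite{ss,ab}. The closest relative of Theorem~\ref{thm:linear} is the work of Yoshida and Zhang~\cite{yz}, who use locally testable codes to prove sensitivity lower bounds for constraint satisfaction and maximum coverage. We need bounds for i.i.d.\ samples, measured by predictions, with the right dependence on $\alpha$ and $m$. The exponent $3/2$ requires a separate construction.

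Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:upper} states the main theorem and proves the upper bounds, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:gen} derives a bound on the generalization error, and Section~\ref{sec:conc} discusses what remains open.

\section{Prerequisites and notation}
\label{sec:pre}

An example is a pair $z=(x,y)$ with $x\in\mathcal{X}=\{\pm1\}^p$ and $y\in\{\pm1\}$. The $p$ features are the outcomes of a fixed collection of tests, and may be dependent in any way. For instance, all threshold tests on $d$ attributes stored with $b$ bits give $\log p=O(b+\log d)$. The training set $\D=(z_1,\dots,z_m)$ is drawn i.i.d.\ from a distribution $P$, and $\Di$ is $\D$ without $z_i$.

We use the classification loss $\ell(f,z)=\mathbf{1}\{f(x)\ne y\}$. Its mean under $P$ is $R_{gen}(f)$, and its average over the training set is $R_{emp}(f)$. For two classifiers, put
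\[
d_P(f,g)=P(f(x)\ne g(x))=\E_z|\ell(f,z)-\ell(g,z)|.
\]
The letters $c,C$ denote positive absolute constants, $\asymp$ denotes equality up to such constants, and $[n]=\{1,\dots,n\}$.

For $h\ge1$ and $h+1\le v\le2^h$, let $\T=\T_{h,v}$ be the class of decision trees of depth at most $h$ with at most $v$ leaves. We call $\T_{h,2^h}$ a \emph{depth class} and $\T_{v-1,v}$ a \emph{size class}. In each, only one of the two constraints matters. Counting shapes, tests and labels gives $\log|\T|\le\Lambda:=v\log(8p)$. For a sample of size $n$, Hoeffding's lemma gives
\begin{equation}
\E\max_{T\in\T}\big(R_{gen}(T)-R_{emp}(T)\big)\le\sqrt{\log|\T|/(2n)}.
\label{eq:uc}
\end{equation}

The outcome of an algorithm on $\D$ is $f_\D$. An algorithm may be tuned to $p,h,v,m,\alpha$ and may use a random seed. As in~\cite{eep}, the runs on $\D$ and $\Di$ use the same seed. They also use the same tuning. Expectations include the seed.

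\begin{definition}[Accuracy]
Let $0<\alpha\le1$. An algorithm is \emph{$\alpha$-accurate} for $\T$ if, for every $P$,
\[
\E R_{gen}(f_\D)\le\min_{T\in\T}R_{gen}(T)+\alpha.
\]
It is a \emph{tree learner} for $\T$ if its outcome always belongs to $\T$.
\end{definition}

\begin{definition}[Hypothesis and pointwise hypothesis stability~\cite{be}]
For a given algorithm, let
\[
\bh=\sup_P\max_i\E\,d_P(f_\D,f_{\Di}),\qquad
\bp=\sup_P\max_i\E\,|\ell(f_\D,z_i)-\ell(f_{\Di},z_i)|.
\]
We write $\bh^*$ and $\bp^*$ for their infima over all $\alpha$-accurate tree learners for $\T$.
\end{definition}

We use two standard tools. The first is McShane's extension theorem: a real $L$-Lipschitz function on a subset of a pseudometric space has an $L$-Lipschitz extension to the whole space, with the same upper and lower bounds. The second is correlated sampling; see, e.g.,~\cite{kt}.

\begin{lemma}[Correlated sampling]
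\label{lem:cs}
Let $(E_a)$ be independent standard exponential variables indexed by a finite set. For a positive probability vector $q$, the index minimizing $E_a/q(a)$ has law $q$. The indices selected for $q$ and $q'$ differ with probability at most $\|q-q'\|_1$.
\end{lemma}
\begin{proof}
Both vectors select $a$ with probability
\[
\Big(\sum_b\max\Big\{\frac{q(b)}{q(a)},\frac{q'(b)}{q'(a)}\Big\}\Big)^{-1}
\ge\frac{\min\{q(a),q'(a)\}}{\sum_b\max\{q(b),q'(b)\}}.
\]
For $q=q'$ the left side is $q(a)$. In general, with $\epsilon=\|q-q'\|_1/2$, the right side sums over $a$ to $(1-\epsilon)/(1+\epsilon)\ge1-2\epsilon$.
\end{proof}

\section{Hypothesis and pointwise hypothesis stability of decision trees}
\label{sec:upper}

\begin{theorem}[Optimal stability of decision trees]
\label{thm:main}
There are absolute constants $c,C,\alpha_0>0$ such that the following holds whenever $p\ge4h^2$, $\alpha\le\alpha_0$ and $m\ge Cv\log p/\alpha^2$.
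\begin{itemize}
\item[(a)] For the depth class,
\[
c\,\frac{h\log p}{\alpha m}\le\bh^*\le C\,\frac{h^{3/2}\log p}{\alpha m}.
\]
Moreover, there is $\alpha_1(h,p)>0$, independent of $m$, such that for $\alpha\le\alpha_1(h,p)$,
\[
\bh^*\asymp\frac{h^{3/2}\log p}{\alpha m}.
\]
\item[(b)] For the size class, $\bh^*\asymp v\log p/(\alpha m)$, while an $\alpha$-accurate bagged ensemble has $\bh\le C\sqrt{v\log p}/(\alpha m)$.
\item[(c)] For every class $\T_{h,v}$, $\bp^*\asymp v\log p/(\alpha m)$.
\end{itemize}
\end{theorem}

The upper bounds are Example~\ref{ex:known} and Theorem~\ref{thm:upper}. The lower bounds are Theorems~\ref{thm:pt}, \ref{thm:linear} and~\ref{thm:32}. We begin with what known methods give. Part (i) below is the exponential mechanism~\cite{mt,dwf,daf}, and part (ii) is a form of the bound in~\cite{sbw}.

\begin{example}[General methods of stabilization]
\label{ex:known}
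Let $m\ge2\Lambda/\alpha^2$.
\begin{itemize}
\item[(i)] Some $\alpha$-accurate tree learner has $\bh,\bp\le4\Lambda/(\alpha m)$.
\item[(ii)] Some $\alpha$-accurate bagged ensemble has $\bh\le\sqrt\Lambda/(\alpha m)$.
\end{itemize}
\end{example}
\begin{proof}
(i) Let $\lambda=2\Lambda/(\alpha m)\le1$, and let $\mathrm{err}(T)$ be the number of training errors of $T$. Use Lemma~\ref{lem:cs} to draw $T$ with probability proportional to $e^{-\lambda\,\mathrm{err}(T)}$. The mean of $\mathrm{err}(T)$ exceeds the minimum by at most $\Lambda/\lambda=\alpha m/2$, so~\eqref{eq:uc} gives accuracy. A deletion changes each probability by a factor between $e^{-\lambda}$ and $e^\lambda$. Hence it changes the tree with probability at most $e^\lambda-1\le2\lambda$.

(ii) Keep each example independently with probability $\rho=\Lambda/(\alpha^2m)\le1/2$. Let $T_S$ minimize the training error on the resulting subsample $S$, with ties broken in a fixed order. Predict $+1$ when $\PP_S(T_S(x)=1)$ exceeds a seed that is uniform on $[0,1]$. By~\eqref{eq:uc}, the expected excess error is at most $\E\sqrt{\Lambda/(|S|+1)}\le\sqrt{\Lambda/(\rho m)}=\alpha$.

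Fix $\D$ and $x$, and put $\delta_i=\PP(T_S(x)=1\mid i\in S)-\PP(T_S(x)=1\mid i\notin S)$. Deleting $z_i$ changes the prediction with probability $\rho|\delta_i|$. Bessel's inequality gives $\rho(1-\rho)\sum_i\delta_i^2\le1/4$, so the average of $\rho|\delta_i|$ over $i$ is at most $\sqrt{\rho/m}$. The claim follows by symmetry in $i$.
\end{proof}

\subsection{A stable algorithm}

The exponential mechanism may redraw the whole tree in response to one example. We instead make the decision at each node respond in inverse proportion to the number of examples at that node.

A \emph{node} $u$ is a sequence of actions and test outcomes, starting at the root. It determines a cell $C_u\subseteq\mathcal{X}$. An \emph{action} at $u$ either makes $u$ a leaf with label $\pm1$ or, if $u$ has depth less than $h$, splits it on a feature. When $v<2^h$, nodes also carry budgets of leaves: the root has budget $v$, and a split includes a division of the budget into two positive integers. The number of actions at a node is at most
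\[
K=p+2\quad\text{if }v=2^h,\qquad K=pv+2\quad\text{otherwise}.
\]
Let $N_u$ be the number of training examples in $C_u$. Give $u$ the temperature
\[
t_u=\tau(N_u+n_0),\qquad\text{where}\quad\tau=\frac{\alpha}{8h\log K},\quad n_0=\frac{hm}{v}.
\]
The algorithm has two passes.
\begin{itemize}
\item[(1)] From the bottom up, compute a cost $W_u(a)$ for each action and a value $V_u$ for each node. If $a$ makes $u$ a leaf, $W_u(a)$ is the number of errors at that leaf. If $a$ is a split with children $u',u''$, then $W_u(a)=V_{u'}+V_{u''}$. Set
\[
V_u=-t_u\log\sum_ae^{-W_u(a)/t_u},\qquad q_u(a)=e^{(V_u-W_u(a))/t_u}.
\]
\item[(2)] From the root down, draw the action $a_u$ at each node reached from $q_u$. Use Lemma~\ref{lem:cs}, with independent exponential variables for all pairs $(u,a)$ as the seed.
\end{itemize}
The value $V_u$ depends only on the cell, depth and budget of $u$. The algorithm therefore takes $(2p+1)^h\,\mathrm{poly}(p,v,m)$ arithmetic operations, like the usual dynamic program for an optimal tree.

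\subsection{Accuracy and hypothesis stability of the algorithm}

\begin{theorem}[Stability polynomial in the depth]
\label{thm:upper}
For any $p\ge1$, any class $\T_{h,v}$ and any $m\ge4v\log K/\alpha^2$, the algorithm is an $\alpha$-accurate tree learner with
\[
\bh\le384\,\frac{h^{3/2}\log K}{\alpha m}.
\]
For every fixed training set of size $m$, deleting any one example changes the predictions at no more than $12h^{3/2}\log K/\alpha$ of the other examples, in expectation over the seed.
\end{theorem}
\begin{proof}
The proof rests on the identity
\begin{equation}
W_u(a)+t_u\log q_u(a)=V_u\qquad\text{for every }u\text{ and }a.
\label{eq:bellman}
\end{equation}

\emph{Step 1: accuracy.} Summing~\eqref{eq:bellman} over the nodes of any tree $T\in\T$ gives
\[
\mathrm{err}(T)=V_{\mathrm{root}}+\sum_{u\in T}t_u\log\frac1{q_u(a_u)}.
\]
In particular, $V_{\mathrm{root}}\le\min_T\mathrm{err}(T)$. A tree has fewer than $2v$ nodes, and each example lies in at most $h+1$ of them. Hence $\sum_{u\in T}t_u\le\tau((h+1)m+2vn_0)\le4\tau hm$. Each $q_u$ has entropy at most $\log K$, so the random outcome satisfies
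\[
\E\,\mathrm{err}(T)\le V_{\mathrm{root}}+4\tau hm\log K=V_{\mathrm{root}}+\alpha m/2.
\]
A tree is determined by its actions in preorder, so $|\T|\le K^{2v}$. The right side of~\eqref{eq:uc} is then at most $\alpha/2$, which proves accuracy.

\emph{Step 2: a martingale.} Fix $\D$ and $i$. Give $z_i$ a weight $w\in[0,1]$ in all counts, so that $w=0$ corresponds to $\Di$ and $w=1$ to $\D$. Let $T_w$ be the outcome. The quantities $V_u,W_u,q_u$ are smooth in $w$, and a dot denotes the derivative.

If $x_i\notin C_u$, nothing at $u$ depends on $w$. If $x_i\in C_u$, then $\dot t_u=\tau$, and differentiating~\eqref{eq:bellman} gives
\begin{equation}
\dot q_u(a)=-\frac{q_u(a)\Delta_u(a)}{t_u},\qquad
\Delta_u(a):=\dot W_u(a)+\tau\log q_u(a)-\dot V_u.
\label{eq:qdot}
\end{equation}
Since $\sum_a\dot q_u(a)=0$, the function $\Delta_u$ has mean zero under $q_u$.

Let $u_0,\dots,u_J$, with $J\le h$, be the path of $x_i$ in $T_w$. The variables $\Delta_j=\Delta_{u_j}(a_{u_j})$, set to zero for $j>J$, are martingale differences. At a split, $\dot W_{u_j}(a_{u_j})=\dot V_{u_{j+1}}$. At the leaf, this derivative is $\ell(T_w,z_i)$. The sum therefore telescopes:
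\[
\sum_j\Delta_j=\ell(T_w,z_i)+\tau\log\pi-\dot V_{\mathrm{root}},\qquad\pi=\prod_{j\le J}q_{u_j}(a_{u_j}).
\]
Here $\pi$ is the probability of the observed sequence of actions. There are at most $K^{h+1}$ such sequences, so $\PP(\log(1/\pi)>(h+1)\log K+r)\le e^{-r}$ for $r\ge0$. Thus
\[
(\E\log^2\pi)^{1/2}\le(h+1)\log K+\sqrt2\le4h\log K.
\]
Both $\ell(T_w,z_i)$ and $\tau\log\pi$ have standard deviation at most $1/2$, and $\dot V_{\mathrm{root}}$ is not random. Orthogonality of martingale differences and the Cauchy--Schwarz inequality give
\begin{equation}
\E\sum_j\Delta_j^2\le1,\qquad\E\sum_j|\Delta_j|\le\sqrt{h+1}.
\label{eq:mart}
\end{equation}

\emph{Step 3: the change in predictions.} Let $\mu$ be a distribution on $\mathcal{X}$, and put
\[
\kappa=\max_u\frac{m\,\mu(C_u)}{N_u(\Di)+n_0}.
\]
Then $\mu(C_u)/t_u\le\kappa/(\tau m)$ for every $u$ and $w$. The trees $T_w$ and $T_{w+\epsilon}$ agree outside the cells of their common nodes at which the actions differ. The event $u\in T_w$ depends only on the seed at strict ancestors of $u$. By Lemma~\ref{lem:cs}, \eqref{eq:qdot} and~\eqref{eq:mart},
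\begin{align*}
\E\,d_\mu(T_w,T_{w+\epsilon})
&\le\sum_u\PP(u\in T_w)\,\mu(C_u)\,\|q_u^{w}-q_u^{w+\epsilon}\|_1\\
&=\epsilon\,\E\sum_{j\le J}\frac{\mu(C_{u_j})}{t_{u_j}}|\Delta_j|+O(\epsilon^2)
\le\epsilon\,\frac{\kappa\sqrt{h+1}}{\tau m}+O(\epsilon^2).
\end{align*}
The remainder is uniform in $w$, because there are finitely many nodes. Divide $[0,1]$ into steps of length $\epsilon$, apply the triangle inequality, and let $\epsilon\to0$. This gives
\begin{equation}
\E\,d_\mu(T_0,T_1)\le12\kappa\,\frac{h^{3/2}\log K}{\alpha m}.
\label{eq:fixed}
\end{equation}
For the empirical distribution of $\Di$ we have $\kappa\le m/(m-1)$. This proves the last claim of the theorem.

\emph{Step 4: a new test point.} Let $\mu$ be the marginal of $P$, and let $\D$ be random. Since $n_0\ge4h\log K$, there are at most $(2p+1)^h\le e^{n_0}$ distinct cells. Suppose the ratio defining $\kappa$ exceeds $r\ge16$ at a cell $C$. Then $m\mu(C)>rn_0$, and $C$ contains less than half of its expected number $(m-1)\mu(C)$ of examples from $\Di$. By the Chernoff bound, this has probability at most $e^{-rn_0/16}$. Hence $\PP(\kappa>r)\le e^{n_0(1-r/16)}\le e^{1-r/16}$, and $\E\kappa\le32$. Averaging~\eqref{eq:fixed} completes the proof.
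\end{proof}

For comparison, a rule that labels its leaves by majority vote on the full sample has $\bh\ge c/\sqrt m$: take $x$ constant and the labels fair. This includes CART and exact error minimization. For the depth class at the usual accuracy $\alpha\asymp\sqrt{2^h\log p/m}$, Theorem~\ref{thm:upper} gives $\bh\le C\sqrt{h^3\log p/(2^hm)}$. This is smaller once $2^h$ is large compared with $h^3\log p$.

\section{Lower bounds on the stability of decision trees}
\label{sec:lower}

Each lower bound draws the distribution at random. Accuracy forces the outcome to be correlated with the parameters of the distribution, and the following standard calculation bounds this correlation by the stability.

\begin{lemma}[Fingerprinting]
\label{lem:fp}
Let $P_t=P+t\nu$ be distributions that are positive wherever $\nu\ne0$, and let $\D\sim P_t^m$. For any real function $\Phi$ of classifiers,
\begin{equation}
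\Big|\frac{d}{dt}\E\,\Phi(f_\D)\Big|\le\sum_{i=1}^m\E\Big[\frac{|\nu(z_i)|}{P_t(z_i)}\,\big|\Phi(f_\D)-\Phi(f_{\Di})\big|\Big].
\label{eq:deriv}
\end{equation}
If $\theta$ is uniform on $[-\gamma,\gamma]$ and $g$ is smooth, then
\begin{equation}
\E[\theta g(\theta)]=\E[\psi(\theta)g'(\theta)],\qquad\psi(\theta)=(\gamma^2-\theta^2)/2\in[0,\gamma^2/2].
\label{eq:stein}
\end{equation}
\end{lemma}
\begin{proof}
The derivative equals $\sum_i\E[\Phi(f_\D)\nu(z_i)/P_t(z_i)]$. The ratio $\nu(z_i)/P_t(z_i)$ has mean zero and is independent of $f_{\Di}$, so we may subtract $\Phi(f_{\Di})$ in the $i$-th term. Equation~\eqref{eq:stein} is integration by parts.
\end{proof}

\subsection{Pointwise hypothesis stability}

The first bound uses a shattered set, like the lower bounds for uniformly stable prediction in~\cite{dwf,daf}.

\begin{theorem}[Lower bound in the number of leaves]
\label{thm:pt}
If $p\ge4h^2$ and $\alpha\le1/16$, every $\alpha$-accurate algorithm for $\T_{h,v}$ has $\bp\ge cv\log p/(\alpha m)$.
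\end{theorem}
\begin{proof}
Let $k=\lfloor\log_2v\rfloor-1$ and $s=\lfloor\log_2(p-k)\rfloor$. Use $k$ features as an address, and index $2^s$ others by $a\in\{\pm1\}^s$. For each address and each $r\in[s]$, take a point with that address at which feature $a$ equals $a(r)$. Trees that read the address and then one more feature shatter these points $x^1,\dots,x^n$, where $n=2^ks\ge cv\log p$.

Let $\gamma=8\alpha$, draw $\theta$ uniformly from $[-\gamma,\gamma]^n$, and put $P_\theta(x^j,y)=(1+y\theta_j)/(2n)$. The excess error of $f$ is $(\|\theta\|_1-\sum_j\theta_jf(x^j))/(2n)$. Accuracy gives
\[
\E\sum_j\theta_jf_\D(x^j)\ge n\gamma/2-2n\alpha=n\gamma/4.
\]
Apply Lemma~\ref{lem:fp} to each $\theta_j$, with $\Phi(f)=f(x^j)$. The ratio in~\eqref{eq:deriv} is at most $2\cdot\mathbf{1}\{x_i=x^j\}$, so the left side above is at most $2\gamma^2m\bp$.
\end{proof}

\subsection{Hypothesis stability: a bound linear in the depth}

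On a shattered set, a learner can respond to an example by changing one prediction. To bound hypothesis stability, we force accurate trees to spell out approximate codewords. A response then requires a change on a constant fraction of the distribution. We use the usual random expander code~\cite{ss}. Below, $|y|$ is Hamming weight and $\delta=2^{-22}$.

\begin{lemma}[Expander codes]
\label{lem:code}
For every even $n$ there is an $(n/2)\times n$ matrix $H$ over $\mathbb{F}_2$, with at most $16$ ones per row and $8$ per column, such that $|Hy|\ge|y|$ whenever $|y|\le\delta n$.
\end{lemma}
\begin{proof}
Give each column $8$ half-edges and each row $16$. Match them uniformly at random, and let $H$ record the edge multiplicities modulo $2$. Expose the $8k$ edges of a set of $k\le\delta n$ columns one at a time. Each hits a previously hit row with probability at most $32k/n$. The probability that some set of size $k$ has at least $2k$ such repetitions is at most $(en/k)^k2^{8k}(32k/n)^{2k}\le(e/16)^k$. These bounds sum to less than one. A set with fewer than $2k$ repetitions hits at least $4k$ rows exactly once.
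\end{proof}

\begin{theorem}[Linear lower bound]
\label{thm:linear}
There is an absolute $\alpha_0>0$ such that, for $p\ge4h^2$ and $\alpha\le\alpha_0$, every $\alpha$-accurate tree learner for $\T_{h,v}$ has $\bh\ge ch\log p/(\alpha m)$.
\end{theorem}
\begin{proof}
Let $s=2\lfloor\log_4(p/h)\rfloor$ and $n=hs\ge ch\log p$. Identify $\{\pm1\}^n$ with $\mathbb{F}_2^n$, and take $H$ from Lemma~\ref{lem:code}. There is a set $I$ of at least $n/2$ coordinates on which the codewords, that is, the elements of $\ker H$, take every pattern.

\emph{Step 1: words as trees.} Use features $(j,a)$ with $j\in[h]$ and $a\in\{\pm1\}^s$. Those with a given $j$ form \emph{block} $j$. Call a feature \emph{on} if it equals $+1$, and let $o$ be the input with all features off. Split a word $w\in\{\pm1\}^n$ into $h$ parts $w^{(j)}$ of length $s$, one for each block. Let $T_w$ predict $+1$ exactly when some feature $(j,w^{(j)})$ is on. This tree has depth $h$ and $h+1$ leaves, so it belongs to $\T_{h,v}$.

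A \emph{clause} is a disjunction of conditions $w_k=\sigma$. Its \emph{example} has label $+1$, and feature $(j,a)$ is on exactly when $w^{(j)}=a$ would satisfy one of the conditions. All other features are off. Thus $T_w$ classifies the example correctly if and only if $w$ satisfies the clause.

\emph{Step 2: the distributions.} Put $\omega=1/300$ and $\gamma=32\alpha/\omega$. We take $\alpha_0$ small enough that $\gamma\le1/2$. For $\theta\in[-\gamma,\gamma]^I$, extended by zero outside $I$, let $P_\theta$ be the following mixture.
\begin{itemize}
\item With probability $3/4-2\omega$, output $(o,-1)$.
\item With probability $1/4$, turn on exactly the features of a uniformly random block, and give the label $+1$.
\item With probability $\omega$, choose uniformly a row of $H$ and an assignment to its support. If the assignment violates that parity check, output the example of the clause that forbids it. Otherwise output $(o,-1)$.
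\item With probability $\omega$, choose $(k,\sigma)$ with probability $(1+\sigma\theta_k)/(2n)$, and output the example of the clause $w_k=\sigma$.
\end{itemize}
Write $R_\theta$ and $d_\theta$ for error and distance under $P_\theta$. We have $P_0\le2P_\theta$ and
\[
R_\theta(T_w)=\omega\chi(w)+\omega\Big(\frac12-\frac{\langle\theta,w\rangle}{2n}\Big),
\]
where $\chi(w)\ge2^{-15}|Hw|/n$ and $\chi$ vanishes on codewords.

\emph{Step 3: trees as words.} Given $T\in\T_{h,v}$, consider the at most $h$ features that it reads on $o$. Call a block \emph{regular} if it contains exactly one of them. If $b$ blocks contain none, then at most $2b$ blocks are irregular. Define $w=w(T)$ by taking $(j,w^{(j)})$ to be the feature read in each regular block, and filling the other parts with ones. This does not depend on $\theta$.

Let $A_1$ be the probability that $T$ errs and $T_w$ does not, and let $A_2$ be the probability of the reverse. We claim that $A_2\le A_1/2$. If $T(o)=+1$, then $A_1\ge1/2$ and $A_2\le2\omega$.

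Suppose $T(o)=-1$. The example of an unread block follows the path of $o$, so $A_1\ge b/(4h)$. If a clause is violated by $w$ and involves only regular blocks, its example also follows the path of $o$, and $T$ errs on it too. Thus only clauses involving an irregular block contribute to $A_2$. These blocks contain at most $2bs$ coordinates, so
\[
A_2\le\omega\frac{8\cdot2bs}{n/2}+\omega\frac{2bs}{n}=34\,\omega\frac bh\le\frac b{8h}.
\]
This proves the claim. It gives $d_\theta(T,T_w)=A_1+A_2\le3(R_\theta(T)-R_\theta(T_w))$.

Comparing with a codeword that agrees with $\sign\theta$ on $I$, we obtain
\begin{equation}
R_\theta(T)-\min_{\T}R_\theta\ \ge\ \frac{d_0(T,T_w)}6+\frac{\omega|Hw|}{2^{15}n}+\omega\,\frac{\|\theta\|_1-\langle\theta,w\rangle}{2n}.
\label{eq:three}
\end{equation}
All three terms are nonnegative.

\emph{Step 4: a Lipschitz decoder.} By Lemma~\ref{lem:code}, two words with $|Hw|\le\delta n/64$ are at Hamming distance either at most $\delta n/32$ or more than $\delta n$. Being at distance at most $\delta n$ is therefore an equivalence relation on these words. Choose a representative of each class.

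Call $T$ \emph{good} if $|Hw(T)|\le\delta n/64$ and $d_0(T,T_{w(T)})\le\omega\delta/4$. For good $T$, let $F(T)\in\{\pm1\}^n$ be the representative of $w(T)$. The last component of the mixture shows that $d_0(T_w,T_{w'})\ge\omega\delta$ for words in different classes. Hence good trees with $F(T)\ne F(T')$ satisfy $d_0(T,T')\ge\omega\delta/2$. Each coordinate $F_k$ is thus $L$-Lipschitz for $d_0$, with $L=4/(\omega\delta)$. Extend each coordinate to an $L$-Lipschitz function from all classifiers to $[-1,1]$.

\emph{Step 5: fingerprinting.} Draw $\theta$ uniformly. By~\eqref{eq:three} and Markov's inequality, $f_\D$ is good except with probability $C\alpha$. For a good tree, $F(T)$ and $w(T)$ differ in at most $n/32$ coordinates. The last term of~\eqref{eq:three} and the bound $\E\|\theta\|_1\ge\gamma n/4$ now give
\[
\E\langle\theta,F(f_\D)\rangle\ge\frac{\gamma n}4-\frac{2n\alpha}\omega-\frac{\gamma n}{16}-2C\alpha\gamma n\ge\frac{\gamma n}{16},
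\]
provided that $\alpha_0$ is small enough. On the other hand, $P_\theta=P_0+\sum_k\theta_k\nu_k$ with $\sum_k|\nu_k|\le P_0\le2P_\theta$. Also $d_0\le2d_\theta$. Lemma~\ref{lem:fp} gives $\E\langle\theta,F(f_\D)\rangle\le2L\gamma^2m\bh$. Therefore $\bh\ge n/(32L\gamma m)$.
\end{proof}

For the size class we have $h=v-1$, so this proves the lower bound in Theorem~\ref{thm:main}(b).

\subsection{Hypothesis stability: the exponent $3/2$}

The factor $\sqrt{h+1}$ in~\eqref{eq:mart} arises when an example has an influence of order $h^{-1/2}$ on every level. This happens when a leaf is labelled by the majority of the answers on its path. We construct a distribution that forces accurate trees to have this form.

\begin{theorem}[Sharp lower bound for the depth class]
\label{thm:32}
For $p\ge4h^2$ there is $\alpha_1(h,p)>0$ such that, for $\alpha\le\alpha_1(h,p)$ and all $m$, every $\alpha$-accurate tree learner for $\T_{h,2^h}$ has $\bh\ge ch^{3/2}\log p/(\alpha m)$. The constant $c$ is absolute.
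\end{theorem}

By Theorem~\ref{thm:linear}, we may assume that $h$ exceeds a large absolute constant. Let $k=\lfloor h/8\rfloor$, and let $2^s$ be the largest power of two not exceeding $p/(2h)$. Then $2^s\ge h$ and $s\ge c\log p$. Identify the alphabet $\Sigma=\{\pm1\}^s$ with the field of size $2^s$, and take a Reed--Solomon code of length $h$ and dimension $2k$. Every choice of the first $2k$ symbols extends to a unique codeword, and distinct codewords agree in fewer than $2k$ positions.

Use features $x_{j,a,t}$ with \emph{block} $j\in[h]$, \emph{symbol} $a\in\Sigma$ and \emph{tag} $t\in\{\pm1\}$. Any remaining features are called unused. Put $M(b)=\sign(\frac12+\sum_{j=1}^hb_j)$.

A \emph{legal tree} reads $b_j=x_{j,a_j,b_{j-1}}$ at step $j=1,\dots,h$, where $b_0=1$, and outputs $M(b)$. For $j\le2k$, the symbol $a_j$ may be any function of $b_1,\dots,b_{j-1}$. The later symbols complete the codeword. An input is \emph{plain} if $x_{j,a,t}$ does not depend on $t$ and the unused features equal $1$. We then write $x_{j,a}$.

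\begin{lemma}[Forcing the form of the tree]
\label{lem:face}
There is a distribution $P^\circ$ whose set $\F$ of error minimizers in $\T_{h,2^h}$ contains all legal trees, and each member of $\F$ agrees with some legal tree on all plain inputs.
\end{lemma}
\begin{proof}
In this proof, expectations are over uniform $x\in\mathcal{X}$. Regard trees as vectors in $\mathbb{R}^{\mathcal{X}}$. We define $\F$ by maximizing three linear functionals $L_1,L_2,L_3$ in lexicographic order. Since there are finitely many trees, this is the same as maximizing $L_1+\epsilon L_2+\epsilon^2L_3$ for a small $\epsilon>0$. That functional is a positive multiple of $T\mapsto\E[\eta^\circ(x)T(x)]$ for some $\eta^\circ$ with $|\eta^\circ|\le1$. We let $P^\circ$ have uniform $x$ and $\E[y\mid x]=\eta^\circ(x)$.

Represent each $T$ by a complete tree of depth $h$ that repeats no feature on a path. Call a node \emph{undecided} if the answers leading to it do not yet determine $M$. This means that at most $\lfloor h/2\rfloor$ of them are $-1$ and at most $h-1-\lfloor h/2\rfloor$ are $+1$.

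\emph{The labels.} Let $L_1(T)=\E[T(x)(\frac12+\sum_fx_f)]$, where the sum is over all features. Conditioning on the leaf shows that $L_1$ is maximal exactly when each leaf is labelled by $M$ of the answers leading to it. Legal trees have this property.

\emph{The symbols.} A \emph{code set} is a set of features $\{(j,a_j,t_j):j\in[h]\}$, where $a$ is a codeword and the tags are arbitrary. Let
\[
L_2(T)=(-1)^{\lfloor h/2\rfloor}\sum_{\text{code sets }A}\E\Big[T(x)\prod_{f\in A}x_f\Big].
\]
A leaf contributes only if the features on its path form a code set. Suppose $T$ maximizes $L_1$. Two such sibling leaves cancel if their parent is decided, and together contribute $2^{1-h}$ if it is undecided. The number of undecided nodes of depth $h-1$ does not depend on $T$. Hence $L_2$ is maximal exactly when the path through each of these nodes reads a code set. Again, legal trees have this property. Every undecided node lies on such a path, so the maximizers satisfy:
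\begin{quote}
$(*)$ On any path, the features read at undecided nodes lie in one code set.
\end{quote}

\emph{The order.} Consider the inputs for which $x_{j,a,t}$ does not depend on $a$ and the unused features equal $1$. On these inputs, all legal trees have the same value $\Gamma(x)$. Let $L_3(T)$ be the sum of $T(x)\Gamma(x)$ over them. Then $\F$ contains all legal trees, and every $T\in\F$ agrees with $\Gamma$ on these inputs.

We claim that for $l\le2k$, the $l$-th feature read by $T\in\F$ always lies in block $l$. All nodes of depth less than $2k$ are undecided. At a first violation, $T$ has read blocks $1,\dots,l-1$, with answers $b_1,\dots,b_{l-1}$. By $(*)$, it now reads some $x_{j,a,t}$ with $j>l$. Extend the answers to $b\in\{\pm1\}^h$ so that $b_{j-1}=-t$ and exactly $\lfloor h/2\rfloor$ entries other than $b_j$ equal $-1$. This is possible because $l\le h/4$.

Let $x$ have all features of block $i$ equal to $b_i$, for each $i$, and its unused features equal to $1$. Obtain $x'$ by flipping the features of block $j$ that have tag $-t$. Then $\Gamma(x)=b_j$ and $\Gamma(x')=-b_j$. On $x$, the tree reads $x_{j,a,t}$, and by $(*)$ it reads nothing else in block $j$ before reaching a decided node. It therefore reaches the same decided node on $x'$. So $T(x)=T(x')$, a contradiction.

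The symbols used in the first $2k$ steps of $T$ now define a legal tree. By $(*)$, on a plain input $T$ reads distinct entries of the vector $(x_{j,a_j})_{j\in[h]}$ of that legal tree until their majority is decided. The two trees therefore agree on plain inputs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:32}]
Define a distribution $Q$ on plain inputs, with independent blocks. Let $\xi_1,\dots,\xi_{2k}$ be fair signs, and let $r_1,\dots,r_k$ be uniform on $[s]$, all independent. For $i\in[k]$ and $a\in\Sigma$, set
\[
x_{2i-1,a}=\xi_{2i-1},\qquad x_{2i,a}=\xi_{2i}\,a(r_i).
\]
For $j>2k$, let the $x_{j,a}$ be independent fair signs. The input determines all the $\xi_j$ and $r_i$. Call $e_i=(\xi_1,\xi_3,\dots,\xi_{2i-1})$ its $i$-th \emph{address}.

For each $T\in\F$, fix a legal tree as in Lemma~\ref{lem:face}, with symbols $a_j$ and answers $b_j$. Under $Q$ the answers are independent fair signs, and $b_{2i-1}=\xi_{2i-1}$ for $i\in[k]$. Put $S_j=b_1+\dots+b_j$, and let $G_i$ be the event that $|S_j|\le\sqrt h$ for all $j<2i$. Kolmogorov's inequality gives $Q(G_i)\ge3/4$.

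For an index $\iota=(i,e,r)$ with $i\in[k]$, $e\in\{\pm1\}^i$ and $r\in[s]$, define
\[
\varphi_\iota(x)=\xi_{2i}\mathbf{1}\{e_i=e,\ r_i=r\},\qquad
F_\iota(T)=\E_Q\big[\mathbf{1}\{e_i=e\}\,\mathbf{1}_{G_i}\,a_{2i}(r)\big].
\]
Set $F=0$ outside $\F$.

\emph{Step 1: a Lipschitz bound.} We show that for $T,T'\in\F$ and every $x^\circ$ in the support of $Q$,
\begin{equation}
\sum_\iota|\varphi_\iota(x^\circ)|\,|F_\iota(T)-F_\iota(T')|\le C_1\,d_Q(T,T'),
\label{eq:lip}
\end{equation}
where $C_1$ is absolute. For $j\le2k$, let $E_j$ be the event that the symbols of the two legal trees first differ at step $j$, and that $|S_l|\le\sqrt h$ for all $l<j$. These events are disjoint, and $E_j$ depends only on the blocks before $j$.

On $E_j$ the two codewords are distinct. They therefore agree in fewer than $2k$ of the positions after $2k$, and differ in at least $h/2$ of them. Apply Chebyshev's inequality twice, conditionally on $E_j$. With probability at least $9/16$, the tree $T$ has $|S_{2k}|\le2\sqrt h$, and the answers at the later positions of agreement have a sum of size at most $\sqrt h$. Condition on these answers and on the first $2k$ blocks. The remaining answers of $T$ are at least $h/2$ fair signs, independent of the answers of $T'$. By the central limit theorem, $T$ takes each value with probability at least an absolute constant. Hence $\sum_jQ(E_j)\le C\,d_Q(T,T')$.

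The integrands defining $F_{i,e,r}(T)$ and $F_{i,e,r}(T')$ agree outside $\bigcup_{j\le2i}E_j$. Let $e_i^\circ$ be the addresses of $x^\circ$. The address bits in blocks $j,j+1,\dots$ are independent of $E_j$, so the left side of~\eqref{eq:lip} is at most
\[
2\sum_{i=1}^k\sum_{j\le2i}Q(E_j\cap\{e_i=e_i^\circ\})
\le2\sum_jQ(E_j)\sum_{i\ge\lceil j/2\rceil}2^{-(i-\lceil j/2\rceil)}
\le4\sum_jQ(E_j).
\]
This proves~\eqref{eq:lip}.

\emph{Step 2: the value of a symbol.} For $\theta=(\theta_\iota)$, put $\eta_\theta=\sum_\iota\theta_\iota\varphi_\iota$ and $\theta_{i,e}=(\theta_{i,e,r})_{r\in[s]}$. Let $\pi_i$ be the conditional probability, given $S_{2i-1}$, that flipping $b_{2i}$ changes $M(b)$. It is a point probability of a sum of $h-2i\ge3h/4$ fair signs. By Stirling's formula, $\pi_i\ge c_1/\sqrt h$ on $G_i$, where $c_1>0$ is absolute.

Given the first $2i$ blocks, the mean of $T\in\F$ is $\pi_ib_{2i}$ plus a function of $S_{2i-1}$. Since $b_{2i}=\xi_{2i}a_{2i}(r_i)$,
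\[
\E_Q[\eta_\theta T]=\frac1s\sum_{i=1}^k\E_Q\big[\pi_i\langle\theta_{i,e_i},a_{2i}\rangle\big].
\]
Let $T^*$ be a legal tree with $a_{2i}=\sign\theta_{i,e_i}$ for all $i\in[k]$. The law of $(e_i,\pi_i,\mathbf{1}_{G_i})$ is the same for all legal trees, and $\|\theta_{i,e_i}\|_1-\langle\theta_{i,e_i},a_{2i}\rangle\ge0$. Therefore
\begin{equation}
\E_Q[\eta_\theta(T^*-T)]\ge\frac{c_1}{s\sqrt h}\big(B(\theta)-\langle\theta,F(T)\rangle\big),
\label{eq:regret}
\end{equation}
where $B(\theta)=\sum_i\E_Q[\mathbf{1}_{G_i}\|\theta_{i,e_i}\|_1]$ does not depend on $T$.

\emph{Step 3: accuracy forces correlation.} Set
\[
\gamma=\frac{32\sqrt h\,\alpha}{c_1k}\asymp\frac\alpha{\sqrt h}.
\]
From here on, $O(\cdot)$ and $o(\cdot)$ refer to $\alpha\to0$ with $h$ and $p$ fixed. They are uniform in $m$ and in the learner.

Draw each $\theta_\iota$ uniformly from $[-\gamma,\gamma]$. For each $x$ in the support of $Q$, draw $\zeta(x)$ uniformly from $[-\gamma\sqrt\alpha,\gamma\sqrt\alpha]$. All draws are independent. Put $\eta=\eta_\theta+\zeta$, so that $\|\eta\|_\infty=O(\alpha)$, and take $\alpha$ small enough that $\|\eta\|_\infty\le1/2$. Let $Q_\eta$ have $x\sim Q$ and $\E[y\mid x]=\eta(x)$. We train on $P_\eta=(P^\circ+Q_\eta)/2$. If $R^\circ$ denotes the error under $P^\circ$, then the error under $P_\eta$ is
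\[
\tfrac12R^\circ(T)+\tfrac14-\tfrac14\E_Q[\eta T].
\]
For small $\alpha$, every tree outside $\F$ therefore has excess error at least a positive number depending only on $h$ and $p$. Uniformly over the possible values of $\eta$, this gives
\begin{equation}
\PP(f_\D\notin\F\mid\eta)=O(\alpha).
\label{eq:out}
\end{equation}
A tree $T\in\F$ has excess error at least $\frac14\E_Q[\eta_\theta(T^*-T)]-\frac12\gamma\sqrt\alpha$. Also $B(\theta)\le ks\gamma$ and $\E B(\theta)\ge3ks\gamma/8$. Accuracy, \eqref{eq:regret} and~\eqref{eq:out} thus yield
\begin{equation}
\E\langle\theta,F(f_\D)\rangle\ge\frac{3ks\gamma}8-\frac{4s\sqrt h\,\alpha}{c_1}-o(\gamma)=\frac{ks\gamma}4-o(\gamma).
\label{eq:corr}
\end{equation}

\emph{Step 4: stability limits correlation.} Let $\Phi_{\theta,x}=\sum_\iota\psi(\theta_\iota)\varphi_\iota(x)F_\iota$. Write $\E_\eta$ for expectation over the seed and $\D\sim P_\eta^m$. Write $\partial_x$ for the derivative in $\eta(x)$, with $\Phi_{\theta,x}$ held fixed. By~\eqref{eq:stein} and the chain rule,
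\begin{equation}
\E\langle\theta,F(f_\D)\rangle=\E_{\theta,\zeta}\sum_x\partial_x\E_\eta\Phi_{\theta,x}(f_\D).
\label{eq:div}
\end{equation}
By~\eqref{eq:lip}, the restriction of $\Phi_{\theta,x}$ to $\F$ is $(C_1\gamma^2/2)$-Lipschitz for $d_Q$. Let $\tilde\Phi_{\theta,x}$ be its McShane extension to all classifiers.

The difference $\Phi_{\theta,x}-\tilde\Phi_{\theta,x}$ is $O(\gamma^2)$ and vanishes on $\F$. By~\eqref{eq:out}, its mean under $\E_\eta$ is $O(\alpha\gamma^2)$. Averaging the derivative of this mean over $\zeta(x)$ gives the difference of two endpoint values divided by $2\gamma\sqrt\alpha$, which is $O(\gamma\sqrt\alpha)$. Replacing $\Phi$ by $\tilde\Phi$ therefore changes the right side of~\eqref{eq:div} by $o(\gamma)$.

Finally, apply~\eqref{eq:deriv} to each $\tilde\Phi_{\theta,x}$. The signed measure $\nu_x=\partial_xP_\eta$ has mass $\pm Q(x)/4$ at $(x,\pm1)$, while $P_\eta(x,\pm1)\ge Q(x)/8$. Hence $\sum_x|\nu_x|\le2P_\eta$. Since $d_Q\le2d_{P_\eta}$, we obtain
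\[
\E\langle\theta,F(f_\D)\rangle\le2C_1\gamma^2m\bh+o(\gamma).
\]
Together with~\eqref{eq:corr}, this shows that for all sufficiently small $\alpha$,
\[
\bh\ge\frac{ks}{16C_1\gamma m}\ge c\,\frac{h^{3/2}\log p}{\alpha m}.\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{An upper bound on the generalization error}
\label{sec:gen}

Hypothesis stability controls the accuracy of the leave-one-out estimate $R_{loo}=\frac1m\sum_i\ell(f_{\Di},z_i)$. For our algorithm, the resulting bound is polynomial in the depth.

\begin{cor}[Leave-one-out bound for decision trees]
Under the assumptions of Theorem~\ref{thm:upper}, for every $P$ and $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,
\[
|R_{gen}(f_\D)-R_{loo}|\le C\sqrt{\frac{h^{3/2}\log K}{\alpha m\epsilon}}.
\]
\end{cor}
\begin{proof}
For a deterministic algorithm that is symmetric in its examples and has loss in $[0,1]$, Lemma~9 of~\cite{be} states that
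\[
\E(R_{gen}(f_\D)-R_{loo})^2\le\frac1{2m}+3\,\E|\ell(f_\D,z)-\ell(f_{\Di},z)|.
\]
Our algorithm is symmetric for each value of the seed. Average this inequality over the seed, and apply Theorem~\ref{thm:upper} and Markov's inequality.
\end{proof}

For the depth class, the uniform bound~\eqref{eq:uc} is instead of order $\sqrt{2^h\log p/m}$.

\section{Conclusion and future work}
\label{sec:conc}

The instability of decision trees has an avoidable part and an unavoidable part. Having many leaves need not make predictions at new points unstable: a tree of depth $h$ can be trained accurately with hypothesis stability of order $h^{3/2}\log p/(\alpha m)$. Long paths do force instability, whatever the training method. When only the number of leaves is limited, this leaves every accurate tree learner less stable than bagging.

Several questions remain open. We proved the exponent $3/2$ to be necessary only for $\alpha\le\alpha_1(h,p)$. For larger $\alpha\le\alpha_0$, our bounds for the depth class differ by a factor $\sqrt h$. Our lower bounds on hypothesis stability require the outcome to lie in the class with which it competes, so it is natural to ask what can be gained from a larger tree or a small forest. Finally, our algorithm is randomized, uses a finite collection of tests, and costs as much as exact tree optimization. It would be useful to have the same guarantee for thresholds chosen from the data, and to know how closely a fast greedy method can approach it.

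\end{document}
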